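# Robust Contracts with Drifting Technology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust contracting with a sequence of agents whose unknown action sets drift. An action available to one agent is available to a linked agent only up to a bounded change in its output distribution, measured by a transport cost. Liu (2026) shows that linear contracts are optimal when actions persist exactly and when the agents are unrelated. We find that they can fail in between. Let output lie in an interval, and take any finite horizon and any pattern of links. The optimal guarantee is unchanged if the principal uses only concave contracts when the transport cost is concave, only convex contracts when it is convex, and only linear contracts when it is linear. No nonlinear transport cost makes linear contracts sufficient in every environment. Under total variation drift, if no known action has an atom at the highest output, linear contracts are strictly suboptimal whenever the principal can do better than repeat her static contract. For every nonlinear power cost, they can secure an arbitrarily small fraction of the optimal guarantee.

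## 1 Introduction

A principal who hires a specialist seldom knows everything the specialist can do. Carroll (2015) shows that if she knows some of the agent's actions, and judges a contract by its worst case over the others, then a linear contract is optimal. Liu (2026) extends this conclusion to a principal who hires $T$ agents in turn and sees the action each one takes. The agents' action sets, or technologies, may be *independent*, *advancing* (each contains the previous one), or *constant*. In all three cases, some optimal policy offers only linear contracts.

In each of these cases, a method used by one worker either passes to the next with exactly the same output distribution or need not pass at all. Suppose instead that the next worker can reproduce the method except on an event of probability $\varepsilon$. At $\varepsilon=0$ this is advancing technology, and at $\varepsilon=1$ it is independent technology. Linear contracts are optimal at both ends. Are they optimal in between, and if not, what replaces them?

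We answer these questions in a model of *drifting technology* (Section 2). Some ordered pairs of agents are linked. Along a link, each action of the first agent has a copy available to the second. The copy costs no more, and its output distribution can be obtained from the original at transport cost at most $\varepsilon>0$, where moving a unit of probability a distance $d$ costs $\rho(d)$. Total variation and Wasserstein distances are special cases. Output lies in an interval, and the rest of the model is Liu's.

Our first result is that contracts inherit the curvature of the transport cost (Section 3). For every horizon, pattern of links and set of known actions, concave contracts suffice for the optimal guarantee if $\rho$ is concave, convex contracts suffice if $\rho$ is convex, and linear contracts suffice if $\rho$ is linear (Theorem 1).

To see why curvature matters, note that under a linear contract both parties care about an output distribution only through its mean. An adversarial nature can therefore give the agent the distribution with that mean which deteriorates most when copied. Under total variation this is a long shot, since deleting one rare event destroys its value. Under a convex cost it is a sure thing, since all of its mass can be shifted down a little. A contract that pays less for fragile output makes such actions harder for nature to use.

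Our second set of results shows that the curvature is needed (Section 4). Let $\rho$ be concave but not linear, and suppose that no known action has an atom at the highest output. Then, at every horizon, linear contracts are strictly suboptimal whenever any policy improves on repeating the static optimum (Theorem 2). The loss can be almost total. For $\rho(d)=d^p$ with $p\ne1$, any horizon and any nonempty set of links, there are environments with small drift and small known surplus in which linear contracts secure an arbitrarily small fraction of the optimal guarantee (Theorem 3).

Finally, we solve the two-period problem with one forward link, for an arbitrary transport cost and set of known actions (Appendix B). The second-period contract is linear, so imprecise knowledge of a distribution does not by itself call for curvature. Curvature appears in the first period, when the chosen action still matters for the future. The solution also shows that linear contracts suffice in every environment *if and only if* $\rho$ is linear (Corollary 1).

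**Related Literature.** The closest work is Liu (2026). In his model, nonlinear contracts are needed only after a nonlinear contract has already been offered, which need not happen on the optimal path. Here they are needed on the path. We borrow his idea that the continuation value is convex in the observations, and combine it with a fixed-point argument in place of his supporting-hyperplane argument. Liu also proves that optimal contracts exist after every history. Our results for general horizons concern the optimal guarantee as a supremum, and we establish attainment only in Appendix B.

Among static models, Walton and Carroll (2022) give general conditions for linear contracts to be robustly optimal, and Dütting, Roughgarden, and Talgam-Cohen (2019) obtain linearity when only means are known. Antic (2021) obtains debt, and mixtures of debt and equity, from a lower bound on the unknown distributions. Barron, Georgiadis, and Swinkels (2020) obtain concavity from the agent's ability to add risk. Each of our periods, taken alone, is Carroll's problem, so the nonlinearity comes only from the relation between periods.

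Several tools come from earlier work. Diluting a known action with zero output goes back to Carroll (2015), including the argument that he credits to Lucas Maestri. Peng and Tang (2024) bound the payoff from nonlinear contracts by giving the agent every distribution with a given mean; see also Kambhampati, Peng, Tang, Toikka, and Vohra (2025). Our Step 2 generalizes that construction. Lemma 6 uses two contracts to constrain nature jointly, as do Kambhampati (2023) for a lottery over contracts and Liu (2026, Appendix B) for two periods. Bounds on drift are familiar from online optimization (Besbes, Gur, and Zeevi, 2015), and the transport duality we use is from Blanchet and Murthy (2019).

Section 2 sets out the model. Section 3 determines the shape of contracts, Section 4 studies the failure of linear contracts, and Section 5 concludes. Appendix A proves the results in the main text, and Appendix B treats the two-period problem.

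## 2 Model

### 2.1 Notation

Output lies in $Y=[0,\bar y]$. The set $\Delta(Y)$ of Borel probability measures carries the weak topology, and $\delta_y$ is the point mass at $y$. The dilution of $F$ by $\gamma\in[0,1]$ is $F^{(\gamma)}=\gamma F+(1-\gamma)\delta_0$. We write $z_+=\max\{z,0\}$.

### 2.2 Setup

A principal (she) contracts in turn with agents $t=1,\dots,T$ (he), where $T\ge2$. All parties are risk neutral, and each agent cares only about his own period. The principal's discount factor is $\beta>0$, and $B=\sum_{t=1}^T\beta^{t-1}$.

An *action* is a pair $a=(F,c)\in\Delta(Y)\times\mathbb R_+$ of an output distribution and a cost. Its expected output is $x(a)=\mathbb E_F[y]$. Actions are mixed coordinate by coordinate. A *technology* is a compact set of actions containing a given compact set $A_0$ of *known* actions. The set $A_0$ contains the null action $(\delta_0,0)$, and its largest surplus
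$$\sigma_0=\max_{(F,c)\in A_0}\{\mathbb E_F[y]-c\}$$
is positive.

A *contract* is a continuous function $w:Y\to\mathbb R_+$ with $w(0)=0$. It is *linear* if $w(y)=sy$ for some share $s\ge0$. We write $0$ and $y$ for the contracts with shares zero and one. The payoffs of the agent and the principal are
$$u(w,a)=\mathbb E_F[w(y)]-c,\qquad \pi(w,a)=\mathbb E_F[y-w(y)].$$
Let $u(w\mid A)=\max_{a\in A}u(w,a)$, and let $BR(w\mid A)$ be the set of maximizers.

### 2.3 Histories and Updating

A *transport cost* is a nondecreasing, lower semicontinuous function $\rho:Y\to\mathbb R_+$ with $\rho(0)=0$ and $\rho(d)>0$ for $d>0$. Let
$$D(F,G)=\min\mathbb E\,\rho(|y-y'|),$$
where the minimum is over joint distributions with $y\sim F$ and $y'\sim G$. The leading examples are the *power costs*, $\rho(d)=d^p$ for $d>0$, with $p\ge0$. For $p=0$, $D$ is total variation distance. For $p\ge1$, it is the $p$th power of the $p$-Wasserstein distance.

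Fix $\varepsilon>0$ and a set $\Lambda$ of *links*, which are ordered pairs of distinct periods.

**Definition 1 (Drift).** An action $(G,c')$ is a *copy* of $(F,c)$ if $D(F,G)\le\varepsilon$ and $c'\le c$. A profile of technologies $(A_1,\dots,A_T)$ is *admissible* if, for every $(\tau,t)\in\Lambda$, each action in $A_\tau$ has a copy in $A_t$.

Every action is a copy of itself. Since $D$ is jointly convex and lower semicontinuous, the pairs consisting of an action and a copy of it form a closed convex set.

Independent technology is the case $\Lambda=\varnothing$. The links $(t,t+1)$ give a drifting version of advancing technology, and adding the links $(t+1,t)$ gives a drifting version of constant technology.

The principal observes each chosen action and uses deterministic policies. A history $h^t=(w_1,a_1,\dots,w_{t-1},a_{t-1})$ is *feasible* if some admissible profile *rationalizes* it, meaning that $a_\tau\in BR(w_\tau\mid A_\tau)$ for all $\tau<t$. Let $\Omega(h^t)$ be the set of period-$t$ technologies of such profiles.

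### 2.4 Recursive Payoff Guarantees

For a class $W$ of contracts, set $V^W_{T+1}=0$ and
$$V_t^W(h^t)=\sup_{w\in W}\ \inf_{A\in\Omega(h^t)}\ \sup_{a\in BR(w\mid A)}\big\{\pi(w,a)+\beta V^W_{t+1}(h^t,w,a)\big\}.\tag{1}$$
This is Liu's criterion, with ties broken in the principal's favor. Let $V^W$ be its value at the initial history. We write $V^*$ when $W$ contains all contracts, and $V^{\rm lin}$ when it consists of the linear contracts.

### 2.5 Independent Technology

Suppose that $a=(F,c)\in A$ and $s\in(0,1]$. Every $b\in BR(sy\mid A)$ satisfies $sx(b)\ge sx(a)-c$, so
$$\pi(sy,b)\ge(1-s)\big(x(a)-c/s\big).\tag{2}$$
Define
$$\xi(x,c)=\sup_{0<s\le1}(1-s)(x-c/s)=(\sqrt x-\sqrt c)_+^2,\qquad \Phi_0^2=\max_{(F,c)\in A_0}\xi(\mathbb E_F[y],c).$$
The function $\xi$ is convex, and nondecreasing in $x$.

Carroll's theorem, in the form given by Liu (2026, Section 2.5), states that the optimal one-period guarantee over all contracts is $\Phi_0^2$, and that a linear contract attains it. Hence $V^*=B\Phi_0^2$ under independent technology. For any set of links, (2) gives
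$$V^*\ge V^{\rm lin}\ge B\Phi_0^2.$$
We call $V^*-B\Phi_0^2$ the *dynamic gain*.

## 3 The Shape of Contracts

### 3.1 Erosion and Stability

For a contract $w$ and $k\ge0$, define the *erosion* of $w$ by
$$w^k(y)=\min_{y'\in Y}\{w(y')+k\rho(|y-y'|)\}.$$
Theorem 1 of Blanchet and Murthy (2019) applies to every nonnegative lower semicontinuous cost that vanishes exactly on the diagonal. For continuous $w$, it gives
$$\min_{G:\,D(F,G)\le\varepsilon}\mathbb E_G[w]=\max_{k\ge0}\{\mathbb E_F[w^k]-k\varepsilon\}.\tag{3}$$
Thus what a copy is sure to earn under $w$ depends on what the original earns under the erosions of $w$. A principal who plans to offer $w$ to one agent has a reason to reward an erosion of $w$ in her contract with another.

**Definition 2 (Stability).** A class $W$ of contracts is *stable* if it is convex and compact in the uniform norm, contains $0$ and $y$, and contains $w^k$ for every $w\in W$ and $k\ge0$.

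### 3.2 Optimal Contracts

Call a contract *monotone* if both $w(y)$ and $y-w(y)$ are nondecreasing.

**Theorem 1.** *For every $T$, $\beta$, $A_0$, $\Lambda$ and $\varepsilon>0$, every stable class $W$ satisfies $V^W=V^*$. In particular, $V^W=V^*$ in each of the following cases:*

1. *$\rho$ is concave, and $W$ consists of the concave monotone contracts.*
2. *$\rho$ is convex, and $W$ consists of the convex monotone contracts.*
3. *$\rho$ is linear, and $W$ consists of the linear contracts with shares in $[0,1]$.*

Appendix A contains the proofs for this section and the next.

The difficulty is that changing a contract changes what the principal learns. We therefore work with nature's strategies. In three steps, we turn a strategy that works against contracts in $W$ into one that works against all contracts.

#### 3.2.1 Proof Step 1: Removing Ties

A *response rule* for $W$ assigns an action $a_t$ to each sequence $(w_1,\dots,w_t)\in W^t$, $t\le T$, so that all resulting histories are feasible. It *holds the principal to* $\ell$ if $\sum_t\beta^{t-1}\pi(w_t,a_t)\le\ell$ for every sequence in $W^T$. Let $\underline V^W$ be the infimum of the numbers to which some rule holds her.

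A response rule lets nature break ties. The first step shows that this power does not change the value.

**Lemma 1.** *If $W$ contains the linear contracts with shares in $[0,1]$, then $V^W=\underline V^W$.*

#### 3.2.2 Proof Step 2: Enlarging Technologies

Fix a stable class $W$. Write $b\preceq a$ if $u(v,b)\le u(v,a)$ for every $v\in W$. Adding such a $b$ to a technology that contains $a$ does not raise the agent's payoff under any contract in $W$, but $b$ may attract him under other contracts. The second step shows that nature can add all of these actions without violating the links.

**Lemma 2.** *If $b\preceq a$ and $a'$ is a copy of $a$, then $b$ has a copy $b'$ with $b'\preceq a'$.*

#### 3.2.3 Proof Step 3: Replacing a Contract

Let $L_{T+1}$ equal $0$ at feasible histories and $+\infty$ at all others, and define
$$L_t(h^t)=\sup_{v\in W}\inf_a\{\pi(v,a)+\beta L_{t+1}(h^t,v,a)\}.\tag{4}$$
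For any class $W$ containing $0$, $L_t$ is finite exactly at the feasible histories, and $L_1=\underline V^W$. Indeed, approximate minimizers in (4) form a response rule, and approximate maximizers secure nearly $L_1$ against any rule.

**Lemma 3.** *Let $W$ be stable, and let $h^t$, $t\le T$, be a feasible history with contracts in $W$. For every contract $w$, there are $v\in W$ and actions $a$ and $b$ such that*

1. *$(h^t,v,a)$ is feasible, and $\pi(v,a)+\beta L_{t+1}(h^t,v,a)\le L_t(h^t)$;*
2. *$b\preceq a$, and $u(w,b)=u(v,a)+\max_Y(w-v)$;*
3. *$\pi(w,b)\le\pi(v,a)$.*

When offered $w$, nature records that she was offered $v$ and answered with $a$, while the agent actually takes $b$. The appropriate $v$ depends on $a$, and the appropriate $a$ depends on $v$, so the lemma is proved by a fixed-point argument. Part 2 makes $b$ a best response in the enlarged technology of Step 2. Parts 1 and 3 hold the principal to $L_1$, which gives Theorem 1.

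## 4 The Failure of Linear Contracts

### 4.1 The Guarantee of Linear Policies

Copying lowers expected output by at most
$$\bar r=\max\{\mathbb E[d]: d\text{ is a random variable in }Y,\ \mathbb E\rho(d)\le\varepsilon\}.$$
If $\rho$ is concave, it lies above its chord, so $\bar r=\min\{\bar y,\ \varepsilon\bar y/\rho(\bar y)\}$. If $\rho$ is convex, Jensen's inequality gives $\bar r=\max\{d\in Y:\rho(d)\le\varepsilon\}$.

For $r\ge0$, the *mean model with radius $r$* replaces the condition $D(F,G)\le\varepsilon$ in Definition 1 by $\mathbb E_G[y]\ge\mathbb E_F[y]-r$. Let $M(r)$ be the value $\underline V^{\rm lin}$ in that model.

**Lemma 4.** *The function $M$ is convex and nonincreasing, and $M(r)=B\Phi_0^2$ for $r\ge\sigma_0$. If $\rho$ is concave or convex, then $V^{\rm lin}=M(\bar r)$.*

For these costs, a principal who uses linear contracts fares as if every unknown action were as fragile as possible. Under total variation, she obtains none of the dynamic gain once $\varepsilon\bar y\ge\sigma_0$.

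### 4.2 Concave Transport Costs

**Theorem 2.** *Suppose that $\rho$ is concave but not linear, and that no known action has an atom at $\bar y$. For every $T$, $\beta$, $\Lambda$ and $\varepsilon>0$, if the dynamic gain is positive, then $V^{\rm lin}<V^*$.*

Under these assumptions, linear contracts suffice exactly when repeating the static contract suffices.

Let $g_k$ denote the erosion of the contract $y$. For concave $\rho$ it equals $\min\{y,k\rho(y)\}$, and under total variation it is output capped at $k$. The proof lets the principal pay shares of $g_k$ in place of shares of output.

**Lemma 5.** *If $\rho$ is concave, then for every $k\ge0$,*
$$V^*\ge M(k\varepsilon)-B\max_{(F,c)\in A_0}\mathbb E_F[y-g_k(y)].$$

At $k=\bar y/\rho(\bar y)$ we have $g_k=y$, and the bound equals $V^{\rm lin}$. Lowering $k$ slightly reduces the effective drift. If $V^{\rm lin}>B\Phi_0^2$, convexity of $M$ makes this a first-order gain. The loss is of smaller order, because the known actions rarely reach the cap.

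Some condition on the known actions is necessary. If they are all supported on $\{0,\bar y\}$, the technologies in the proof of Lemma 4 contain only such lotteries. On these, any contract $w$ acts as the linear contract with share $w(\bar y)/\bar y$, so $V^*=V^{\rm lin}$.

### 4.3 The Size of the Loss

Define the *durable output* of a distribution by
$$m(F)=\min_{G:\,D(F,G)\le\varepsilon}\mathbb E_G[y]=\max_{k\ge0}\{\mathbb E_F[g_k]-k\varepsilon\}.\tag{5}$$
For a known action $a=(F,c)$ and numbers $\lambda>0$ and $\omega\ge0$, let
$$\gamma=\frac{\lambda}{1+\lambda},\qquad s=\frac{\omega}{\lambda+\omega},\qquad J(a,\lambda,\omega)=\gamma x(a)-\lambda c+\lambda s\,m(F^{(\gamma)}).\tag{6}$$
With $k$ attaining the maximum in (5) for $F^{(\gamma)}$, consider the contract
$$w(y)=(1-\gamma)\,y+\gamma s\,g_k(y).\tag{7}$$
Offering $w$ at the start of a link and $sy$ at its end gives the following bound.

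**Lemma 6.** *Let $(\tau,t)\in\Lambda$. For every transport cost, every $a\in A_0$ and every $\lambda>0$,*
$$V^*\ge(B-\beta^{\tau-1}-\beta^{t-1})\Phi_0^2+\beta^{\tau-1}J(a,\lambda,\beta^{t-\tau}).$$
*If $\Phi_0^2$ is attained by a known action with positive cost, then the dynamic gain is positive for all sufficiently small $\varepsilon$.*

When the assumptions of Theorem 2 and of this last statement hold, every sufficiently small amount of drift therefore overturns linear optimality. The next result shows that the relative loss has no uniform bound.

**Theorem 3.** *Let $\rho$ be a power cost with $p\ne1$. Fix $T\ge2$, $\beta>0$ and $\Lambda\ne\varnothing$, and let $A_0$ consist of the null action and $(\delta_1,1-\sigma)$, where $\sigma\in(0,1)$. Set*
$$(\bar y,\varepsilon)=\big(4^{1/(1-p)},\ \sigma/4\big)\ \text{ if }p<1,\qquad(\bar y,\varepsilon)=(1,\ \sigma^p)\ \text{ if }p>1.$$
*There is a constant $C>0$ such that, for all sufficiently small $\sigma$,*
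$$V^{\rm lin}=B\Phi_0^2\le B\sigma^2\qquad\text{and}\qquad V^*\ge C\sigma^{3/2}.$$
*In particular, $V^{\rm lin}/V^*\to0$ as $\sigma\to0$.*

For example, take total variation with $\varepsilon=0.01$, two equally weighted periods, the link $(1,2)$, $Y=[0,4]$, and the known action $(\delta_1,0.96)$. Linear contracts guarantee about $0.00082$. The contracts
$$w_1(y)=0.9y+0.09\min\{y,1\},\qquad w_2(y)=0.9y$$
guarantee more than $0.0023$.

Theorem 1 and Proposition 2 in Appendix B together identify the transport costs that preserve linear optimality. This characterization does not assume that $\rho$ is concave or convex.

**Corollary 1.** *Fix $Y$ and a transport cost $\rho$. Then $V^{\rm lin}=V^*$ for all $T$, $\beta$, $A_0$, $\Lambda$ and $\varepsilon>0$ if and only if $\rho$ is linear.*

## 5 Conclusion

When actions persist only approximately, the principal cares about how durable output is as well as how large it is. A linear transport cost makes all distributions with the same mean equally durable, and linear contracts then suffice. Every other transport cost makes them fail in some environment. For concave and convex costs, contracts of the same curvature recover the full guarantee.

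Two questions remain open. We have not shown that the supremum in (1) is attained for general horizons and links. We have also proved the counterpart of Theorem 2 for strictly convex costs only for two periods and one forward link.

## Appendix A Proofs of Results in the Main Text

We use two standard theorems. A continuous convex-concave function on a product of compact convex sets has a saddle point (Sion, 1958). A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values (Glicksberg, 1952).

We also use a *mixing property*. Suppose that $(A_t)$ and $(A_t')$ rationalize two histories with the same contracts, and let $\mu\in[0,1]$. The sets
$$\{(1-\mu)a+\mu a':a\in A_t,\ a'\in A_t'\}$$
are compact and contain $A_0$. They form an admissible profile, because a mixture of copies is a copy of the mixture. Since $u$ is affine in the action, this profile rationalizes the history with the mixed actions.

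### A.1 Proofs for Section 3

**Proof of Lemma 1.** A best response in a technology from $\Omega(h^t)$ gives a feasible extension of $h^t$. Comparing (1) and (4) by backward induction gives $V^W\ge L_1=\underline V^W$.

For the converse, take a rule for $W$ that holds the principal to $\ell$, and fix $\mu\in(0,1)$. Choose $\theta\in(0,1)$ with $\theta\rho(\bar y)\le\varepsilon$. By (2), there is $s^\circ\in(0,1]$ such that every best response to $s^\circ y$, in every technology, gives the principal at least $\Phi_0^2-\mu$.

Suppose that $w_1,\dots,w_t$ have been offered. Let $N$ be the set of $\tau\le t$ with $u(w_\tau\mid A_0)<\max w_\tau$. Put $\tilde w_\tau=w_\tau$ for $\tau\in N$, and $\tilde w_\tau=s^\circ y$ otherwise. Let $a_1,\dots,a_t$ be the rule's responses to $\tilde w_1,\dots,\tilde w_t$, and let $(A_j)$ rationalize them.

For $\tau\in N$, choose, as functions of $w_\tau$ alone, a maximizer $y_\tau$ of $w_\tau$ and a number $\eta_\tau$ with
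$$0<\eta_\tau<\min\{\theta\max w_\tau,\ \max w_\tau-u(w_\tau\mid A_0)\}.$$
Define
$$e_\tau=(\delta_{y_\tau},\eta_\tau),\qquad e_\tau'=\big((1-\theta)\delta_{y_\tau}+\theta\delta_0,\ \eta_\tau\big),\qquad b_\tau=(1-\mu)a_\tau+\mu e_\tau.$$
For each $j\le T$, let $A_j'$ consist of

- the known actions;
- the actions $(1-\mu)a+\mu e_\tau'$, with $a\in A_j$ and $\tau\in N$;
- the action $b_j$, if $j\in N$.

These sets are technologies. They form an admissible profile, because $e'_\tau$ is a copy of both $e_\tau$ and $e'_\tau$, and mixtures of copies are copies.

Let $j\in N$. The choice of $\eta_j$ gives $u(w_j,e_j)>u(w_j\mid A_0)$ and, for all $\tau\in N$,
$$u(w_j,e_j)>(1-\theta)\max w_j\ge u(w_j,e'_\tau).$$
Since $a_j\in BR(w_j\mid A_j)$, it follows that $BR(w_j\mid A_j')=\{b_j\}$. The action $e_j$ receives the largest possible payment, so $\pi(w_j,b_j)\le\pi(w_j,a_j)+\mu\bar y$.

Let $j\le t$ with $j\notin N$. Some known action gives the agent $\max w_j$, and only an action of zero cost can do so. Every action in $A'_j\setminus A_0$ has positive cost, so $BR(w_j\mid A_j')=BR(w_j\mid A_0)$. Each of these responses is known and has zero cost. It therefore gives the principal at most $\Phi_0^2\le\pi(\tilde w_j,a_j)+\mu$.

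In both cases, $BR(w_j\mid A'_j)$ depends only on $w_1,\dots,w_j$. Now let nature choose, in each period $t$, the technology $A_t'$ constructed at that date. The profile constructed at date $t$ rationalizes the actual history, however earlier ties were broken, so $A_t'\in\Omega(h^t)$. Every resulting play gives the principal at most $\ell+\mu B\max\{1,\bar y\}$, and hence this number bounds $V^W$. Let $\mu\to0$ and $\ell\to\underline V^W$. ∎

**Proof of Lemma 2.** Write $b=(G,c_b)$, and let $\mathcal G=\{G':D(G,G')\le\varepsilon\}$, a compact convex set. For every $v\in W$,
$$\min_{G'\in\mathcal G}\mathbb E_{G'}[v]-c_b=\max_k\{u(v^k,b)-k\varepsilon\}\le\max_k\{u(v^k,a)-k\varepsilon\}\le u(v,a').$$
The equality is (3). The first inequality uses $v^k\in W$ and $b\preceq a$. The second uses (3) and the fact that $a'$ is a copy of $a$.

By the minimax theorem, a single $G'\in\mathcal G$ satisfies $\mathbb E_{G'}[v]-c_b\le u(v,a')$ for all $v\in W$. Take $b'=(G',c_b)$. ∎

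For the next two proofs, fix $\bar c$ larger than every known cost and every payment of a contract in $W$, and let $Z=\Delta(Y)\times[0,\bar c]$. Best responses to contracts in $W$ lie in $Z$, because the null action is available. Intersecting each technology with $Z$ preserves admissibility, because copies cost no more than originals. Hence every feasible history with contracts in $W$ is rationalized by a profile of subsets of $Z$.

**Proof of Lemma 3.** We first show that each $L_j$ is lower semicontinuous on $(W\times Z)^{j-1}$, and convex in the actions for fixed contracts.

Consider a convergent sequence of feasible terminal histories. The nonempty compact subsets of $Z$ form a compact space in the Hausdorff metric, so the rationalizing profiles converge along a subsequence. The limit profile is admissible, because the copy relation is closed. It rationalizes the limit history, because $u$ is jointly continuous. Thus $L_{T+1}$ is lower semicontinuous. It is convex in the actions by the mixing property. Both properties are preserved by adding $\pi$, minimizing over $a\in Z$, and taking the supremum over $v$. By (4), they hold at every date.

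For $v\in W$, let $P(v)$ be the set of $a\in Z$ satisfying part 1. It is nonempty, because the infimum in (4) is attained and is at most $L_t(h^t)$. By the preceding paragraph, $P$ has convex values and a closed graph. For $a\in Z$, let
$$Q(a)=\operatorname*{arg\,min}_{v\in W}\Big\{u(v,a)+\max_Y(w-v)\Big\}.$$
The objective is jointly continuous and convex in $v$, so $Q$ also has nonempty convex values and a closed graph. The fixed-point theorem gives $(v,a)\in W\times Z$ with $a\in P(v)$ and $v\in Q(a)$. This proves part 1.

Put $\kappa=\max_Y(w-v)$, which is nonnegative because $w(0)=v(0)=0$. Apply the minimax theorem to $u(v',a)+\mathbb E_G[w-v']$ on $W\times\Delta(Y)$. Since $v\in Q(a)$, there is $G$ such that
$$u(v',a)+\mathbb E_G[w-v']\ge u(v,a)+\kappa\quad\text{for all }v'\in W.\tag{A.1}$$
Taking $v'=v$ shows that $\mathbb E_G[w-v]=\kappa$. Set $c_b=\mathbb E_G[v]-u(v,a)$. Then (A.1) becomes
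$$u(v',a)\ge\mathbb E_G[v']-c_b\quad\text{for all }v'\in W.$$
Taking $v'=0$ gives $c_b\ge0$, and $u(v,a)\ge0$ gives $c_b\le\bar c$. Thus $b=(G,c_b)$ is an action in $Z$, it satisfies $b\preceq a$, and $u(w,b)=u(v,a)+\kappa$. This proves part 2.

Finally, since the contract $y$ belongs to $W$,
$$\pi(w,b)=u(y,b)-u(w,b)\le u(y,a)-u(v,a)-\kappa\le\pi(v,a).\qquad∎$$

**Proof of Theorem 1.** We construct a response rule for all contracts. Nature keeps a private feasible history with contracts in $W$, initially empty. When offered $w_t$, she applies Lemma 3 to this history, appends $(v_t,a_t)$ to it, and responds with $b_t\in Z$. By parts 1 and 3 of the lemma,
$$\sum_t\beta^{t-1}\pi(w_t,b_t)\le\sum_t\beta^{t-1}\pi(v_t,a_t)\le L_1=\underline V^W.$$

To check feasibility, let $(A_t)$, with $A_t\subseteq Z$, rationalize the terminal private history. Define
$$A_t^\sharp=\{b\in Z:b\preceq a\text{ for some }a\in A_t\}.$$
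This set is compact and contains both $A_t$ and $b_t$. By Lemma 2, the profile $(A_t^\sharp)$ is admissible. Put $\kappa_t=\max_Y(w_t-v_t)$. If $b\preceq a\in A_t$, then
$$u(w_t,b)\le u(v_t,b)+\kappa_t\le u(v_t,a)+\kappa_t\le u(v_t,a_t)+\kappa_t=u(w_t,b_t).$$
Hence $(A_t^\sharp)$ rationalizes the actual history. Lemma 1, applied to all contracts and to $W$, now gives $V^*\le\underline V^W=V^W$. The reverse inequality is immediate.

It remains to show that the three classes are stable. Each is convex and contains $0$ and $y$. Monotone contracts are exactly the nondecreasing 1-Lipschitz contracts, so each class is compact by the Arzelà–Ascoli theorem. For monotone $w$ and any transport cost,
$$w^k(y)=\min_{0\le d\le y}\{w(y-d)+k\rho(d)\}.\tag{A.2}$$
Let $y<y'$. Using the minimizer for $y$ at $y'$ gives $w^k(y')\le w^k(y)+y'-y$. If $d'$ is the minimizer for $y'$, using $\min\{d',y\}$ at $y$ gives $w^k(y)\le w^k(y')$. Since $w^k(0)=0$, the erosion is again a monotone contract.

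If $w$ and $\rho$ are concave, the minimum in (A.2) is attained at an endpoint, so $w^k=\min\{w,k\rho\}$ is concave. If both are convex, the objective in (A.2) is jointly convex in $(y,d)$, so $w^k$ is convex. If both are linear, both conclusions hold. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.** A response rule for one radius is also a rule for every larger radius, so $M$ is nonincreasing. The argument for the mixing property shows that a mixture of rules for radii $r$ and $r'$ is a rule for the corresponding mixture of the radii. Since $\pi$ is affine in the action, $M$ is convex.

Let $r\ge\sigma_0$. Answer a share $s\in(0,1]$ with a zero-cost action of mean $u(sy\mid A_0)/s\le\sigma_0$. This action ties with the best known action, and it gives the principal
$$(1-s)\max_{(F,c)\in A_0}\{\mathbb E_F[y]-c/s\}\le\Phi_0^2.$$
Answer $s=0$ with the null action, and $s>1$ with a best known action. Each unknown response has the null action as a copy in the mean model, so the profile $A_t=A_0\cup\{a_t\}$ rationalizes the responses. Hence $M(r)\le B\Phi_0^2$, and (2) gives equality.

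Every copy in the original model is a copy in the mean model with radius $\bar r$. By Lemma 1, $V^{\rm lin}\ge M(\bar r)$.

For the converse, let $H_z$ be the distribution on $\{0,\bar y\}$ with mean $z$ if $\rho$ is concave, and let $H_z=\delta_z$ if $\rho$ is convex. In either case, $|z-z'|\le\bar r$ implies $D(H_z,H_{z'})\le\varepsilon$. Given a rule for the mean model, replace each response $a=(F,c)$ by $(H_{x(a)},c)$. Replace each rationalizing technology $A_t$ by the compact set
$$A_0\cup\{(H_z,c):(F,c)\in A_t,\ 0\le z\le\mathbb E_F[y]\}.$$
The new responses are best responses to the same linear contracts, and payoffs are unchanged. If $(F',c')$ is a copy of $(F,c)$ in the mean model and $z\le\mathbb E_F[y]$, then $(H_{z'},c')$ with $z'=\min\{z,\mathbb E_{F'}[y]\}$ is a copy of $(H_z,c)$ in the original model. The new profile is therefore admissible, and Lemma 1 gives $V^{\rm lin}\le M(\bar r)$. ∎

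**Proof of Lemma 5.** Write $g=g_k=\min\{y,k\rho\}$ and $\zeta=\max_{(F,c)\in A_0}\mathbb E_F[y-g]$. Since $g$ is monotone, $\mathbb E_F[g]+\zeta\le\bar y$ for every $F$. For $a=(F,c)$, define
$$\hat a=(\delta_{\mathbb E_F[g]+\zeta},\ c).$$
The function $g$ is concave and nondecreasing with $g(0)=0$, so
$$|g(y)-g(y')|\le g(|y-y'|)\le k\rho(|y-y'|).$$
Thus, if $a'$ is a copy of $a$, then $\hat a'$ is a copy of $\hat a$ in the mean model with radius $k\varepsilon$.

Take a rule for all contracts that holds the principal to $\ell$. In the mean model, answer the shares $s_1,\dots,s_t$ with $\hat a_t$, where $a_t$ is that rule's response to $s_1g,\dots,s_tg$. If $(A_t)$ rationalizes the original responses, then the sets $A_0\cup\{\hat a:a\in A_t\}$ form an admissible profile in the mean model. This profile rationalizes the new responses, because $u(sy,\hat a)=u(sg,a)+s\zeta$ for all $a$, and $u(sy,\hat a)\ge u(sy,a)$ for $a\in A_0$. Moreover,
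$$\pi(sy,\hat a)=(1-s)(\mathbb E_F[g]+\zeta)\le\pi(sg,a)+\zeta.$$
Hence $M(k\varepsilon)\le\ell+B\zeta$. By Lemma 1, we may let $\ell\to V^*$. ∎

**Proof of Theorem 2.** If $V^{\rm lin}=B\Phi_0^2$, there is nothing to prove. Otherwise, Lemma 4 gives $\bar r<\sigma_0\le\bar y$, so $\bar r=\bar k\varepsilon$ with $\bar k=\bar y/\rho(\bar y)$. Put
$$\nu=\frac{M(\bar r)-M(\sigma_0)}{\sigma_0-\bar r}>0.$$
By convexity, $M(k\varepsilon)\ge V^{\rm lin}+\nu\varepsilon(\bar k-k)$ for all $k\in[0,\bar k]$.

For each $\alpha>0$, the sets $\{(F,c)\in A_0:F([z,\bar y])\ge\alpha\}$ are compact and decrease to the empty set as $z\uparrow\bar y$. One of them is therefore empty. Hence we can fix $z\in(0,\bar y)$ with
$$B\rho(\bar y)\sup_{(F,c)\in A_0}F([z,\bar y])<\nu\varepsilon.$$

Let $k=z/\rho(z)$. A concave function that meets its chord at an interior point coincides with the chord. Since $\rho$ is not linear, $k<\bar k$. The ratio $y/\rho(y)$ is nondecreasing, so $g_k(y)=y$ for $y\le z$, and $y-g_k(y)\le(\bar k-k)\rho(\bar y)$ everywhere. Lemma 5 now gives
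$$V^*\ge V^{\rm lin}+(\bar k-k)\Big(\nu\varepsilon-B\rho(\bar y)\sup_{(F,c)\in A_0}F([z,\bar y])\Big)>V^{\rm lin}.\qquad∎$$

**Proof of Lemma 6.** For any $\omega\ge0$, the contract (7) satisfies $y-w=\lambda(w-sg_k)$. Let $b=(G,c')$ be any action with $u(w,b)\ge u(w,a)$. Since $m(G)\ge\mathbb E_G[g_k]-k\varepsilon$,
$$\begin{aligned}\pi(w,b)+\lambda\big(s\,m(G)-c'\big)&\ge\lambda\big(u(w,b)-sk\varepsilon\big)\\&\ge\lambda\big(u(w,a)-sk\varepsilon\big)=J(a,\lambda,\omega).\end{aligned}\tag{A.3}$$
The equality uses $\lambda(1-\gamma)=\gamma$ and $\gamma\mathbb E_F[g_k]-k\varepsilon=m(F^{(\gamma)})$.

Now let $\omega=\beta^{t-\tau}$. Offer $w$ in period $\tau$ and $sy$ in period $t$. In the other periods, offer a share that secures nearly $\Phi_0^2$ by (2). If agent $\tau$ takes $(G,c')$, then agent $t$ has a copy of it, so $sx(a_t)\ge s\,m(G)-c'$. Since $\omega(1-s)=\lambda s$,
$$\omega\,\pi(sy,a_t)\ge\lambda\big(s\,m(G)-c'\big).$$
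Together with (A.3), this proves the bound.

For the last statement, write $x=x(a)$ and rearrange (6) as
$$J(a,\lambda,\omega)=\lambda\Big[x-c-\frac{x\lambda^2}{(\lambda+1)(\lambda+\omega)}-s\big(\gamma x-m(F^{(\gamma)})\big)\Big].\tag{A.4}$$
The last term in the brackets is at most $\bar r$ in absolute value. For every $d\in(0,\bar y]$, Markov's inequality gives $\bar r\le d+\bar y\varepsilon/\rho(d)$, so $\bar r\to0$ as $\varepsilon\to0$.

Let $a$ attain $\Phi_0^2$ with $c>0$, and set $s_0=\sqrt{c/x}$ and $\lambda=(1+\omega)(1-s_0)/s_0$. Since $(\lambda+1)(\lambda+\omega)>\lambda(\lambda+1+\omega)$, the limit of (A.4) as $\varepsilon\to0$ strictly exceeds
$$\lambda(s_0x-c)=(1+\omega)\Phi_0^2.$$
The dynamic gain is therefore positive for small $\varepsilon$. ∎

**Proof of Theorem 3.** In both cases, $\bar r=\sigma=\sigma_0$. Lemma 4 gives $V^{\rm lin}=B\Phi_0^2$, and $\Phi_0^2=(1-\sqrt{1-\sigma})^2\le\sigma^2$.

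Fix $(\tau,t)\in\Lambda$, and let $\omega=\beta^{t-\tau}$, $a=(\delta_1,1-\sigma)$ and $\lambda=\sqrt{\omega\sigma}/2$. Consider a transport from $\delta_1^{(\gamma)}$ with cost at most $\varepsilon$, and let $d=(y-y')_+$. Then $d\le1$, $\mathbb E\rho(d)\le\varepsilon$, and $d>0$ with probability at most $\gamma$.

- If $p<1$, then $d\le\rho(d)$, so $\mathbb E[d]\le\varepsilon=\sigma/4$.
- If $p>1$, Hölder's inequality gives $\mathbb E[d]\le\gamma^{1-1/p}\sigma$. This is at most $\sigma/4$ for small $\sigma$, because $\gamma\le\lambda\to0$.

In both cases, $\gamma-m(\delta_1^{(\gamma)})\le\sigma/4$. By (A.4),
$$J(a,\lambda,\omega)\ge\lambda\Big(\sigma-\frac{\lambda^2}{\omega}-\frac\sigma4\Big)=\frac{\sqrt\omega}{4}\,\sigma^{3/2}.$$
Lemma 6 gives the result with $C=\beta^{\tau-1}\sqrt\omega/4$. ∎

## Appendix B Optimal First-Period Contract

Throughout this appendix, $T=2$ and $\Lambda=\{(1,2)\}$. The transport cost and the set of known actions are arbitrary unless stated otherwise.

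### B.1 The Optimal Guarantee

**Proposition 1.** *A linear second-period contract is optimal after every feasible history, and*
$$V^*=\sup_{a\in A_0,\ \lambda>0,\ \omega\in[0,\beta]}\big\{J(a,\lambda,\omega)+(\beta-\omega)\Phi_0^2\big\}.\tag{B.1}$$
*If the dynamic gain is positive, the supremum is attained, and the contract (7) at any maximizer is an optimal first-period contract.*

The weight $\beta$ on the second period is split in two. The part $\omega$ is placed on the action about to be discovered, and the rest on the known actions.

Under total variation, the optimal contract is
$$w_1(y)=(1-\gamma)y+\gamma s\min\{y,k\}.$$
If the maximizing known action has an atomless distribution $F$, the first-order condition in (5) places the kink where $F((k,\bar y])=\varepsilon/\gamma$. Under the quadratic cost, $g_k(y)$ equals $ky^2$ for $y\le1/(2k)$ and $y-1/(4k)$ beyond that point. The marginal share then rises with output before levelling off.

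### B.2 Comparison with Linear Contracts

**Proposition 2.**

1. *If $\rho$ is strictly convex and the dynamic gain is positive, then $V^{\rm lin}<V^*$.*
2. *If $\rho$ is not linear, then $V^{\rm lin}<V^*$ for some $\varepsilon>0$, some $\beta>0$, and some $A_0$ with a single action besides the null action.*

### B.3 Proofs for Appendix B

**Proof of Proposition 1.** After a feasible history with $a_1=(G,c')$, the set $\Omega(h^2)$ consists of the technologies containing a copy of $a_1$. This is because $A_1=A_0\cup\{a_1\}$ rationalizes the observation. We claim that the discounted second-period value is $\Gamma(m(G),c')$, where
$$\Gamma(z,c')=\beta\max\{\Phi_0^2,\ \xi(z,c')\}.$$
Every copy has mean at least $m(G)$ and cost at most $c'$. A linear contract therefore secures this value by (2), or by favorable tie-breaking at share zero if the relevant cost is zero. Conversely, nature can fix a copy with mean $m(G)$ and cost $c'$. Carroll's theorem, with that copy added to the known set, shows that no contract secures more.

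We have $\Gamma(z,c')=\max_{\omega\in[0,\beta]}\{(\beta-\omega)\Phi_0^2+\omega\xi(z,c')\}$. For $\lambda>0$, the minimum of $\omega\xi(z,c')+\lambda c'$ over $c'\ge0$ is $\lambda\omega z/(\lambda+\omega)$. The minimax theorem, with $c'$ restricted without loss to $[0,z]$, gives
$$\min_{c'\ge0}\{\Gamma(z,c')+\lambda c'\}=\max_{\omega\in[0,\beta]}\Big\{(\beta-\omega)\Phi_0^2+\frac{\lambda\omega z}{\lambda+\omega}\Big\}.\tag{B.2}$$
Let $R$ denote the right side of (B.1). Since $\sup_{\lambda>0}\{\gamma x-\lambda c\}=\xi(x,c)$, taking $\omega=0$ shows that $R\ge(1+\beta)\Phi_0^2$.

*Lower bound.* Fix $(a,\lambda,\omega)$ and offer the contract (7). By (B.2), every response $(G,c')$ satisfies
$$\Gamma(m(G),c')\ge(\beta-\omega)\Phi_0^2+\lambda\big(s\,m(G)-c'\big).$$
By (A.3), the contract guarantees at least $J(a,\lambda,\omega)+(\beta-\omega)\Phi_0^2$. Hence $V^*\ge R$.

*Upper bound.* By Lemma 1, we may let nature break ties, which cannot raise the second-period value. Fix a contract $w$ and $a=(F,c)\in BR(w\mid A_0)$. Write $x=x(a)$ and $q=\mathbb E_F[w]$. If $c=0$, then $x\le\Phi_0^2$, and the response $a$ holds the principal to $(1+\beta)\Phi_0^2\le R$.

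Suppose that $c>0$. Every action $(F^{(\theta)},c')$ with $\theta\in[0,1]$, $c'\ge0$ and $\theta q-c'\ge q-c$ is a feasible response. It holds the principal to
$$f(\theta,c')=\theta(x-q)+\Gamma\big(m(F^{(\theta)}),c'\big).$$
The function $f$ is convex, because $m$ is convex by (5), and $\Gamma$ is convex and nondecreasing in its first argument. The constraint is slack at $(\theta,c')=(1,0)$. By Lagrangian duality, there is $\lambda\ge0$ such that the constrained infimum of $f$ equals
$$\inf_{\theta\in[0,1],\ c'\ge0}\{f(\theta,c')+\lambda(q-c-\theta q+c')\}.$$
At $\theta=\gamma=\lambda/(1+\lambda)$, the terms in $q$ cancel. The infimum is therefore at most
$$\gamma x-\lambda c+\min_{c'\ge0}\big\{\Gamma(m(F^{(\gamma)}),c')+\lambda c'\big\}.$$
If $\lambda=0$, this equals $\beta\Phi_0^2\le R$. If $\lambda>0$, it is at most $R$ by (B.2). Hence $V^*\le R$.

*Attainment.* Every $g_k$ is 1-Lipschitz, as shown after (A.2). By (5), $m$ is 1-Lipschitz in the 1-Wasserstein distance, and hence weakly continuous. The objective in (B.1) is thus continuous.

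Suppose that $R>(1+\beta)\Phi_0^2$, and take a maximizing sequence. If $\lambda\to0$ along a subsequence, the objective has limit superior at most $\beta\Phi_0^2$. If $\lambda\to\infty$, then $c\to0$, so $\limsup x\le\Phi_0^2$. The objective is at most $(1+\omega)x+(\beta-\omega)\Phi_0^2$, and so has limit superior at most $(1+\beta)\Phi_0^2$. Both cases are impossible, and compactness gives a maximizer. By the lower bound, the corresponding contract (7) is optimal. ∎

**Proof of Proposition 2.** We first show that, for each $z\in Y$, some distribution with mean $z$ has durable output at most $(z-\bar r)_+$. Let $d$ be a random variable attaining $\bar r$. If $z\le\bar r$, dilute the law of $d$ to mean $z$; the result can be transported to $\delta_0$ within the budget $\varepsilon$. If $z>\bar r$, take the law of $d+\alpha(\bar y-d)$ with $\alpha=(z-\bar r)/(\bar y-\bar r)$, and transport it to the law of $\alpha(\bar y-d)$.

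Against a linear contract, nature can use such a distribution with mean $\theta x$ in place of $F^{(\theta)}$. Since $(\theta x-\bar r)_+$ is convex in $\theta$, the upper-bound argument in Proposition 1 gives
$$V^{\rm lin}\le\sup_{a\in A_0,\ \lambda>0,\ \omega\in[0,\beta]}\big\{\gamma x(a)-\lambda c+\lambda s\,(\gamma x(a)-\bar r)_++(\beta-\omega)\Phi_0^2\big\}.\tag{B.3}$$
By the same attainment argument, this supremum is attained if it exceeds $(1+\beta)\Phi_0^2$.

*Part 1.* We may assume that $V^{\rm lin}>(1+\beta)\Phi_0^2$. Take a maximizer in (B.3), with $a=(F,c)$ and $x=x(a)$. Since $\gamma x-\lambda c\le\Phi_0^2$, we must have $s>0$ and $\gamma x>\bar r$. In particular, $0<\bar r<\bar y$ and $\rho(\bar r)=\varepsilon$.

In an optimal transport for $m(F^{(\gamma)})$, the variable $d=(y-y')_+$ is zero with probability at least $1-\gamma>0$. If $\mathbb E[d]\ge\bar r$, then $d$ is not constant, and strict convexity gives $\mathbb E\rho(d)>\rho(\bar r)=\varepsilon$, a contradiction. Hence $m(F^{(\gamma)})>\gamma x-\bar r$. Evaluating (B.1) at the same point gives $V^*>V^{\rm lin}$.

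*Part 2.* Let $\underline\rho=\inf_{d>0}\rho(d)/d$ and $E=\{d\in Y:\rho(d)\le\underline\rho d\}$. The set $E$ is closed and contains $0$. It is not all of $Y$, because $\rho$ is not linear. Choose $y_0\in Y\setminus E$ and $\gamma_0\in(0,1)$ with
$$(1-\gamma_0)y_0>\max(E\cap[0,y_0]).$$
Let the productive known action be $(F,c)=(\delta_{y_0},(1-\gamma_0)^2y_0)$. As a function of $\gamma\in(0,1)$, with $\lambda=\gamma/(1-\gamma)$, the expression $\gamma y_0-\lambda c$ is strictly concave. Its maximum is $\Phi_0^2=\gamma_0^2y_0$, attained at $\gamma_0$.

As a function of $\varepsilon>0$, $\bar r$ is concave and nondecreasing, tends to $0$ as $\varepsilon\to0$, and eventually equals $\bar y$. It is therefore continuous, and strictly increasing until it reaches $\bar y$. Choose $\varepsilon$ so that $\bar r=\gamma_0(1-\gamma_0)y_0$. We claim that
$$m(F^{(\gamma_0)})>\gamma_0y_0-\bar r=\Phi_0^2.$$

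Suppose not. Then there is a random variable $d\in[0,y_0]$, positive with probability at most $\gamma_0$, such that $\mathbb E[d]=\bar r$ and $\mathbb E\rho(d)\le\varepsilon$. By the choice of $\gamma_0$, it lies outside $E$ with positive probability, so $\mathbb E\rho(d)>\underline\rho\,\bar r$. Choose $d_1>0$ with
$$\rho(d_1)/d_1<\mathbb E\rho(d)/\bar r.$$
Multiply the law of $d$ on $(0,\bar y]$ by $1-\alpha$, add mass $\alpha\,\mathbb E\rho(d)/\rho(d_1)$ at $d_1$, and put the remaining mass at zero. For small $\alpha>0$ this is a probability distribution, because $\gamma_0<1$. It has the same expected transport cost as $d$ and a larger mean. This contradicts the definition of $\bar r$ and proves the claim.

By (5), $m(F^{(\gamma_0)})$ is convex, hence continuous, in $\varepsilon>0$. Raising $\varepsilon$ slightly, we obtain
$$\gamma_0y_0-\bar r<\Phi_0^2<m(F^{(\gamma_0)}).$$
At $\gamma=\gamma_0$, the objective in (B.1) equals
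$$(1+\beta)\Phi_0^2+\omega\Big(\frac{\lambda\,m(F^{(\gamma_0)})}{\lambda+\omega}-\Phi_0^2\Big).$$
Taking $\omega>0$ small shows that $V^*>(1+\beta)\Phi_0^2$ for every $\beta>0$.

In (B.3), the null action gives at most $\beta\Phi_0^2$, and the productive action gives at most
$$\beta\Phi_0^2+(\gamma y_0-\lambda c)+\beta\big(\gamma y_0-\bar r-\Phi_0^2\big)_+.$$
The last term vanishes in a neighborhood of $\gamma_0$. Outside that neighborhood it is at most $\beta\bar y$, while $\gamma y_0-\lambda c$ falls short of $\Phi_0^2$ by a fixed margin. For small $\beta$, therefore,
$$V^{\rm lin}=(1+\beta)\Phi_0^2<V^*.\qquad∎$$
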